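# Descent Ascent on the Stiefel Manifold for Quantum Codes against Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to rounding, the dimension of the largest exact quantum code that exists for every noise model of a given size. If the Knill–Laflamme conditions involve a $D$-dimensional space of operators on $\mathbb C^n$, the bound of Knill, Laflamme and Viola gives a code of dimension about $n/D^2$. We prove that dimension $\lfloor (n+1)/D\rfloor$ is always possible, whereas more than $\lceil n/D\rceil$ can be impossible. In particular, every channel on $N$ qubits with an $s$-qubit environment has an exact code on $N-2s$ qubits, and this is optimal. The proof writes the code conditions as a nonconvex strongly concave minimax problem on the Stiefel manifold and shows that it has no spurious local minima. Riemannian gradient descent ascent then converges to an exact code from almost every starting point, and a deterministic variant reaches residual $\epsilon$ for a $k$-dimensional code in $O(k^{7/2}\epsilon^{-2})$ iterations. We also prove that one qubit can be protected whenever $n>D$, and that the diagonal quantum Ramsey number is $k^3+O(k^2)$. Weaver's upper bound was $8k^{11}$.

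## 1 Introduction

Let $A_1,\dots,A_m$ be Hermitian $n\times n$ matrices. This paper is about the minimax problem

$$
\min_{X\in\mathcal M}\ \max_{Y\in\mathcal Y}\ f(X,Y),\qquad f(X,Y)=\sum_{i=1}^m \operatorname{tr}(Y_iX^*A_iX)-\frac12\sum_{i=1}^m\|Y_i\|^2. \tag{1}
$$

Here $\mathcal M=\mathrm{St}(n,k)=\{X\in\mathbb C^{n\times k}:X^*X=I_k\}$ is the complex Stiefel manifold, and $\mathcal Y$ is the space of $m$-tuples of traceless Hermitian $k\times k$ matrices. The objective is nonconvex in $X$ and strongly concave in $Y$, so it belongs to the class studied by Huang and Gao [1].

Put $\mathcal S=\operatorname{span}_{\mathbb C}\{I,A_1,\dots,A_m\}$ and $D=m+1$. A matrix space that contains $I$ and is closed under adjoints is called an *operator system*. Every operator system of dimension at most $D$ has the above form. The inner maximum in (1) is zero exactly when

$$
X^*AX\in\mathbb C I_k\qquad\text{for all }A\in\mathcal S. \tag{2}
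$$

We call such an $X$ a *$k$-code*. Two open problems concern the existence of $k$-codes.

**1) Quantum error correction for arbitrary noise.** Consider a channel with Kraus operators $K_1,\dots,K_r$. The range of $X$ is exactly correctable if and only if (2) holds for $\mathcal S=\operatorname{span}\{K_a^*K_b\}$ [2]. For $2\le D\le n$, let $K(n,D)$ be the largest $k$ such that every operator system of dimension at most $D$ on $\mathbb C^n$ has a $k$-code. The theorem of Knill, Laflamme and Viola [3], together with a block-diagonal example, gives

$$
\frac{\lceil n/D\rceil}{D+1}\ \le\ K(n,D)\ \le\ \Big\lceil \frac nD\Big\rceil. \tag{3}
$$

The two sides differ by a factor of order $D$. The same gap appears in the nonemptiness problem for joint higher-rank numerical ranges [4] and in Weaver's quantum Turán problem [5].

**2) Quantum Ramsey numbers.** Operator systems are the quantum analogues of graphs [9], and codes play the role of independent sets. A *$p$-clique* is an $X\in\mathrm{St}(n,p)$ for which $X^*\mathcal SX$ consists of all $p\times p$ matrices. Let $QR(p,k)$ be the least $n$ such that every operator system on $\mathbb C^n$ has a $p$-clique or a $k$-code. Weaver [6] proved $QR(k,k)\le 8k^{11}$, with a lower bound of order $k^3$.

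We close both gaps. We study the envelope $\Phi(X)=\max_Yf(X,Y)$ along curves in the manifold. For Theorem 2, following [1], we control descent ascent with a Lyapunov function that adds the dual tracking error to $\Phi$. In general this approach finds only stationary points. For Problem (1), we show that every stationary point is either a code or a strict saddle.

The **contributions** are the following.

1. We prove $\lfloor (n+1)/D\rfloor\le K(n,D)\le\lceil n/D\rceil$. The two sides differ by at most one. We also prove that a $2$-code exists whenever $n>D$, which is sharp.
2. We prove that Riemannian gradient descent ascent (RGDA) converges to an exact $k$-code from almost every starting point when $n\ge Dk-1$.
3. In the same range, we give a deterministic method (Rot-RGDA) that reaches residual $\epsilon$ from every starting point in $O(k^{7/2}\epsilon^{-2})$ iterations.
4. We prove $QR(p,k)=(p^2-1)k+O(p^2)$. In particular, $QR(k,k)=k^3+O(k^2)$.

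## 2 Related Works

We first discuss results on codes, and then the optimization methods on which our proofs build.

### 2.1 Codes for Operator Systems

The construction of [3] has two stages. It greedily selects about $n/D$ orthonormal vectors on whose span $\mathcal S$ is diagonal. It then applies Tverberg's theorem to the diagonals, which costs a second factor of $D$. Li and Poon [4] obtained the sufficient condition $n\ge(k-1)D^2$. Weaver [5] placed the largest admissible $D$ between the orders $\sqrt{n/k}$ and $n/k$.

Sharper results cover special cases. For Pauli errors, stabilizer codes attain a Gilbert–Varshamov bound of order $n/D$ [10]. For $D=3$, Li, Poon and Sze [8] found the exact threshold $n=3k-2$. Allen and Kornell [7] determined $QR(2,k)$, as well as the Turán numbers for codes of dimension above roughly $n/4$. To our knowledge, all earlier sufficient conditions for general operator systems are quadratic in $D$.

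### 2.2 Optimization on Manifolds

Huang and Gao [1] introduced RGDA for nonconvex strongly concave problems. Algorithm 1 and the form of its Lyapunov function come from their paper. To pass from stationarity to convergence, we use the Łojasiewicz argument of Absil, Mahony and Andrews [16] and the saddle avoidance theorem of Lee et al. [15]. Alternating between gradient and curvature steps is also standard [17].

Our landscape argument has two close relatives. Tverberg and Vrećica [11] and Roudneff [12] prove Tverberg's theorem by minimization, using a spare point to improve a candidate partition. Bárány and Onn [13] use a related descent algorithmically. Analyses of the Burer–Monteiro factorization likewise obtain descent directions from a rank deficiency [14].

**Notations.** We write $M_p$ for the complex $p\times p$ matrices and $|\cdot|$ for the Euclidean norm of a vector. Matrices and tuples of matrices carry the real Frobenius inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. The standard basis vectors are $e_j$, and $E_j=e_je_j^*$. For a vector $y$, we put $\mathcal Sy=\{Ay:A\in\mathcal S\}$.

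## 3 Preliminaries

The tangent space of $\mathcal M$ at $X$ is $T_X\mathcal M=\{V:X^*V+V^*X=0\}$. Let $P_X$ be the orthogonal projection onto it. We use the polar retraction
$$R_X(V)=(X+V)(I+V^*V)^{-1/2}.$$

Let $M(X)=(X^*A_iX)_{i\le m}$. Let $\Pi$ be the orthogonal projection of Hermitian tuples onto $\mathcal Y$, which takes the traceless part of each component. The inner maximizer and the envelope of (1) are

$$
\widehat Y(X)=\Pi M(X),\qquad \Phi(X)=\tfrac12\|\widehat Y(X)\|^2 .
$$

We call $\|\widehat Y(X)\|$ the *residual* of $X$. It vanishes exactly at $k$-codes. The Riemannian gradients are

$$
\operatorname{grad}_Xf(X,Y)=2P_X\Big(\sum_iA_iXY_i\Big),\qquad \operatorname{grad}\Phi(X)=\operatorname{grad}_Xf(X,\widehat Y(X)). \tag{4}
$$

Sections 4 and 5 use two assumptions.

**Assumption 1.** $\sum_{i=1}^mA_i^2\preceq I$.

**Assumption 2.** $k\ge2$, $D\ge2$ and $n\ge Dk-1$.

Assumption 1 only fixes the scale, since multiplying all $A_i$ by a positive constant does not change $\mathcal S$. The matrices need not be generic or linearly independent.

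## 4 Riemannian Descent Ascent Methods

### 4.1 RGDA Algorithm

Algorithm 1 is the method of [1] applied to (1), with ascent step size one.

> **Algorithm 1 (RGDA).**
>
> **Input:** $\gamma>0$, $\eta\in(0,1]$, $X_1\in\mathcal M$ and $Y_1\in\mathcal Y$.
>
> For $t=1,2,\dots$:
> 1. Compute $v_t=\operatorname{grad}_Xf(X_t,Y_t)$.
> 2. Set $X_{t+1}=R_{X_t}(-\gamma\eta v_t)$.
> 3. Set $Y_{t+1}=Y_t+\eta(\widehat Y(X_t)-Y_t)$.

### 4.2 Rot-RGDA Algorithm

To obtain a rate that holds from every starting point, we add a second kind of step. Let $w$ be a unit vector with $X^*w=0$. For $\tau\in[0,1]$ and $1\le j\le k$, define

$$
X^{j,\pm}(w,\tau)=X(I-\tau E_j)\pm\sqrt{\tau(2-\tau)}\;we_j^*\ \in\mathcal M. \tag{5}
$$

This rotates column $j$ towards $\pm w$ by the angle $\theta$ with $\cos\theta=1-\tau$. The coupling between $w$ and $X$ is measured by

$$
\delta(X,w)^2=\sum_i|X^*A_iw|^2 .
$$

> **Algorithm 2 (Rot-RGDA).**
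>
> **Input:** $T$ and $X_1\in\mathcal M$.
>
> For $t=1,\dots,T$:
> 1. Set $Y_t=\widehat Y(X_t)$, $v_t=\operatorname{grad}_Xf(X_t,Y_t)$ and $\tau_t=\Phi(X_t)/(13k)$.
> 2. Let $w_t$ minimize $\delta(X_t,w)$ over unit vectors with $X_t^*w=0$.
> 3. Let $X_{t+1}$ minimize $\Phi$ among $R_{X_t}(-v_t/(8\sqrt k))$ and the $2k$ points $X_t^{j,\pm}(w_t,\tau_t)$.
>
> **Output:** $X_{T+1}$.

An iteration uses two singular value decompositions and polynomially many arithmetic operations.

### 4.3 What Is New in the Analysis

The landscape analysis rests on two observations.

1. Since the dual matrices are traceless, the values $w^*A_iw$ cancel at first order in $\tau$ when we average the rotations (5) over $j$. Every weakly coupled vector therefore gives descent, whatever its own expectation values are.
2. A weakly coupled vector has to satisfy only about $Dk$ linear conditions. Diagonal and off-diagonal code conditions are handled together, so the factor $D$ is paid once.

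## 5 Convergence Analysis

We begin with three lemmas. All proofs are in the Appendix.

**Lemma 1.** For $X\in\mathcal M$, $V\in T_X\mathcal M$ and $Y\in\mathcal Y$,

$$
\|\widehat Y(X)\|\le\sqrt k,\qquad \|\operatorname{grad}_Xf(X,Y)\|\le2\|Y\|,
$$
$$
\|R_X(V)-X\|\le\|V\|,\qquad \|\widehat Y(R_X(V))-\widehat Y(X)\|\le2\|V\|,
$$
$$
\Phi(R_X(V))\le\Phi(X)+\langle\operatorname{grad}\Phi(X),V\rangle+4\sqrt k\,\|V\|^2. \tag{6}
$$

**Lemma 2.** If $\Phi(X)>0$, there is a unit vector $w$ with $X^*w=0$ and

$$
\delta(X,w)^2\le\frac{k^2\|\operatorname{grad}\Phi(X)\|^2}{8\Phi(X)}. \tag{7}
$$

**Lemma 3.** For every unit vector $w$ with $X^*w=0$ and every $\tau\in[0,1]$,

$$
\frac1{2k}\sum_{j,\pm}\Phi\big(X^{j,\pm}(w,\tau)\big)\le\Big(1-\frac{4\tau}k\Big)\Phi(X)+13\tau^2+4\tau\,\delta(X,w)^2. \tag{8}
$$

Together, Lemmas 2 and 3 describe the stationary points.

**Theorem 1.** At every stationary point $X$ of $\Phi$ with $\Phi(X)>0$, the Riemannian Hessian has an eigenvalue at most $-4\Phi(X)/k$. Hence every local minimizer of $\Phi$ is a $k$-code, and a $k$-code exists.

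**Remark 1.** If $n>Dk$, Lemma 2 is immediate, because $w$ can be taken orthogonal to all columns of $X,A_1X,\dots,A_mX$. The stationarity equation saves two more dimensions. This matters for systems of qubits, where $n=Dk$ is the natural case.

### 5.1 Convergence Analysis of RGDA

As in [1], we use the Lyapunov function

$$
\Omega(X,Y)=\Phi(X)+3\gamma\|Y-\widehat Y(X)\|^2 .
$$

**Lemma 4.** If $\gamma\le1/(16\sqrt k)$, the iterates of Algorithm 1 satisfy

$$
\Omega(X_{t+1},Y_{t+1})\le\Omega(X_t,Y_t)-\frac{\gamma\eta}8\Big(\|v_t\|^2+\|Y_t-\widehat Y(X_t)\|^2\Big).
$$

**Theorem 2.** Fix $0<\gamma\le1/(16\sqrt k)$ and let $\mathcal B=\{Y\in\mathcal Y:\|Y\|<2\sqrt k\}$. For every sufficiently small $\eta>0$ and almost every $(X_1,Y_1)\in\mathcal M\times\mathcal B$, the sequence $X_t$ of Algorithm 1 converges to a $k$-code.

**Remark 2.** The general guarantee in [1] is approximate stationarity. For Problem (1), the same method reaches a global solution. Theorem 2 does not give a rate.

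### 5.2 Convergence Analysis of Rot-RGDA

**Theorem 3.** For every $X_1\in\mathcal M$, Algorithm 2 satisfies

$$
\Phi(X_{T+1})\le\frac{5k^{7/2}}T .
$$

**Remark 3.** The residual is at most $\epsilon$ once $T\ge10k^{7/2}\epsilon^{-2}$. Under Assumption 1, this iteration count does not depend on $n$ or $D$.

## 6 Applications

We now return to the two problems of Section 1. Assumptions 1 and 2 are no longer imposed.

### 6.1 Quantum Error Correction for Arbitrary Noise

**Theorem 4.** For all $2\le D\le n$,

$$
\Big\lfloor\frac{n+1}D\Big\rfloor\le K(n,D)\le\Big\lceil\frac nD\Big\rceil .
$$

**Corollary 1.** Let $r\ge2$ and $n\ge r^2$. Every channel on $\mathbb C^n$ with $r$ Kraus operators has an exactly correctable subspace of dimension $\lfloor(n+1)/r^2\rfloor$. Some such channel has none of dimension greater than $\lceil n/r^2\rceil$.

**Remark 4.** Take $n=2^N$ and $r=2^s$ with $1\le s\le N/2$. In the worst case, exactly $N-2s$ qubits can be protected. The lower bound in (3) gives about $N-4s$.

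For a single encoded qubit, a separate topological argument removes the rounding gap.

**Theorem 5.** Every operator system on $\mathbb C^n$ of dimension less than $n$ has a $2$-code. The diagonal matrices, which have dimension $n$, have none.

**Remark 5.** Thus $K(n,D)=\lceil n/D\rceil$ whenever $n\le2D$ or $n\equiv0,-1\pmod D$. For $k\ge3$, the least $n$ that guarantees a $k$-code lies between $D(k-1)+1$ and $Dk-1$. We do not determine it within this interval. For $D=3$, the lower endpoint is correct [8].

### 6.2 Quantum Ramsey Numbers

An operator system without a clique can have large dimension. The next lemma shows that it becomes small after a few dimensions of the underlying space are removed.

**Lemma 5.** Let $n\ge p\ge2$, and suppose that the operator system $\mathcal S\subseteq M_n$ has no $p$-clique. Then there is a subspace of $\mathbb C^n$ of codimension at most $p^2+p-2$ on which the compression of $\mathcal S$ has dimension at most $p^2-1$.

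**Theorem 6.** For all $p,k\ge2$,

$$
(p^2-1)(k-1)+1\ \le\ QR(p,k)\ \le\ (p^2-1)(k+1)+p-2 .
$$

In particular, $k^3-k^2-k+2\le QR(k,k)\le k^3+k^2-3$.

**Remark 6.** The lower bound comes from the known block-diagonal example [6]. Theorem 6 shows that this example is asymptotically extremal as $k\to\infty$, including the leading constant.

## 7 Conclusion

Written as a minimax problem on the Stiefel manifold, the Knill–Laflamme conditions have no spurious local minima once $n\ge Dk-1$. This determines the worst-case code dimension to within one, and it allows descent ascent methods to find the codes. Combined with Lemma 5, it also gives the asymptotics of the quantum Ramsey numbers. Whether $K(n,D)=\lceil n/D\rceil$ holds in every case is left open.

## Appendix: Detailed Proofs

We quote three published results. The first two are used only for Theorem 2, and the third only for Theorem 5.

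**Lemma 6** (Łojasiewicz inequality; see [16]). Let $h$ be real analytic on a real analytic Riemannian manifold, and let $\bar z$ be a point of it. There are $C>0$ and $\beta\in(0,1)$ such that $|h(z)-h(\bar z)|^\beta\le C\|\operatorname{grad}h(z)\|$ near $\bar z$.

**Lemma 7** ([15]). Let $G$ be a $C^1$ self-map of a smooth manifold whose differential is everywhere invertible. Call a fixed point unstable if the differential there has an eigenvalue of modulus greater than one. The points whose orbits converge to an unstable fixed point form a set of measure zero.

**Lemma 8** (Andreotti–Frankel [18]). A smooth complex affine variety of complex dimension $\nu$ has the homotopy type of a CW complex of dimension at most $\nu$.

### A.1 The Landscape of $\Phi$

**Proof of Lemma 1.** By Assumption 1, every matrix $B$ with $n$ rows satisfies

$$
\sum_i\|A_iB\|^2\le\|B\|^2. \tag{9}
$$

Hence $\|\widehat Y(X)\|^2\le\sum_i\|A_iX\|^2\le k$. The block row $[A_1\ \cdots\ A_m]$ has operator norm at most one, so $\|\sum_iA_iXY_i\|\le\|Y\|$. With (4), this gives the gradient bound.

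Let $X^+=R_X(V)$ and $\Delta=X^+-X$. Since $(X+V)^*(X+V)=I+V^*V$, the singular values of $X+V$ are $\sqrt{1+\sigma_j(V)^2}\ge1$. The matrix $X^+$ is obtained by replacing each of them by one. It is therefore the projection of $X+V$ onto the operator norm unit ball, a convex set containing $X$. Consequently,

$$
\|\Delta\|\le\|V\|,\qquad \|\Delta-V\|^2=\sum_j\Big(\sqrt{1+\sigma_j(V)^2}-1\Big)^2\le\tfrac14\|V\|^4 .
$$

We have $M_i(X^+)-M_i(X)=\Delta^*A_iX^++X^*A_i\Delta$. By (9), $\|M(X^+)-M(X)\|\le2\|V\|$, and the same bound holds for $\widehat Y$.

Now put $Y=\widehat Y(X)$ and $\Gamma=2\sum_iA_iXY_i$, so that $\|\Gamma\|\le2\sqrt k$. Expanding the square gives

$$
\Phi(X^+)=\Phi(X)+\langle\Gamma,\Delta\rangle+\sum_i\operatorname{tr}(Y_i\Delta^*A_i\Delta)+\tfrac12\|\widehat Y(X^+)-Y\|^2 .
$$

The last three terms are at most $\langle\operatorname{grad}\Phi(X),V\rangle+\sqrt k\|V\|^2$, $\sqrt k\|V\|^2$ and $2\|V\|^2$, respectively. This proves (6). ∎

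**Proof of Lemma 2.** Write $Y=\widehat Y(X)$, $g=\operatorname{grad}\Phi(X)$ and $S=\sum_iY_i^2$. Then $\operatorname{tr}S=2\Phi(X)$.

We first bound the second largest eigenvalue of $S$ from below. Let $u$ be a top unit eigenvector. In the decomposition $\mathbb Cu\oplus u^\perp$, write
$$Y_i=\begin{pmatrix}a&b^*\\ b&C\end{pmatrix}.$$
Since $\operatorname{tr}C=-a$, we have $a^2\le(k-1)\|C\|^2$. As $k\ge2$,

$$
\|Y_i\|^2=a^2+2|b|^2+\|C\|^2\le k\big(|b|^2+\|C\|^2\big)=k\big(\|Y_i\|^2-|Y_iu|^2\big).
$$

Summing over $i$ gives
$$\operatorname{tr}S\le k\big(\operatorname{tr}S-\lambda_1(S)\big)\le k^2\lambda_2(S).$$
Thus $\lambda_2(S)\ge2\Phi(X)/k^2>0$.

Let $Q=I-XX^*$, and define

$$
\mathcal T:(\mathbb C^k)^m\to\operatorname{ran}Q,\qquad \mathcal T(c_1,\dots,c_m)=Q\sum_iA_iXc_i .
$$

Let $\mathcal E$ consist of the tuples $(Y_1z,\dots,Y_mz)$, where $z$ ranges over the span of the two top eigenvectors of $S$. Such a tuple has squared norm at least $\lambda_2(S)|z|^2$, so $\dim\mathcal E=2$. Since $QP_X(B)=QB$ for every $B$, formula (4) shows that $\mathcal T$ maps this tuple to $\frac12Qgz$. The squared operator norm of $\mathcal T$ on $\mathcal E$ is therefore at most

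$$
\frac{\|g\|^2}{4\lambda_2(S)}\le\frac{k^2\|g\|^2}{8\Phi(X)} .
$$

Finally, $\dim\mathcal T(\mathcal E^\perp)\le mk-2$, whereas $\dim\operatorname{ran}Q=n-k\ge mk-1$. Choose a unit vector $w\in\operatorname{ran}Q$ orthogonal to $\mathcal T(\mathcal E^\perp)$. Then $\mathcal T^*w=(X^*A_iw)_i$ lies in $\mathcal E$. Its norm is $\delta(X,w)$, and it is at most the operator norm of $\mathcal T$ on $\mathcal E$. ∎

**Proof of Lemma 3.** Write $M_i=X^*A_iX$, $Y=\widehat Y(X)$, $\delta=\delta(X,w)$ and $s=\tau(2-\tau)$. Put

$$
a_i=w^*A_iw,\qquad b_i^j=(M_i)_{jj},\qquad q_i=X^*A_iw .
$$

By (9), we have $|a|\le1$ and $|b^j|^2\le\sum_i|M_ie_j|^2\le1$.

Substituting (5) gives $M(X^{j,\pm})=M(X)+\Delta^j\pm C^j$, where

$$
\Delta_i^j=\tau G_i^j+\tau^2(b_i^j-a_i)E_j,\qquad G_i^j=2a_iE_j-E_jM_i-M_iE_j,
$$
$$
C_i^j=\sqrt s\,\big[(I-\tau E_j)q_ie_j^*+e_jq_i^*(I-\tau E_j)\big].
$$

Averaging over the sign removes the terms linear in $C^j$. Since $\Pi$ is an orthogonal projection,

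$$
\frac12\sum_\pm\Phi(X^{j,\pm})\le\Phi(X)+\langle Y,\Delta^j\rangle+\tfrac12\|\Delta^j\|^2+\tfrac12\|C^j\|^2. \tag{10}
$$

We bound the terms on the right.

- The formula for $C^j$ gives $\|C^j\|^2\le4s\delta^2\le8\tau\delta^2$.
- The $(j,j)$ entry of $\Delta_i^j$ is $s(a_i-b_i^j)$. Its other entries in row and column $j$ are those of $-\tau M_i$, and all remaining entries vanish. Hence $\|\Delta^j\|^2\le16\tau^2+2\tau^2=18\tau^2$.
- The vector $((Y_i)_{jj})_i=b^j-\frac1k\sum_lb^l$ has norm at most $2$. Hence $\langle Y,\Delta^j\rangle\le\tau\langle Y,G^j\rangle+4\tau^2$.

So the right side of (10) is at most $\Phi(X)+\tau\langle Y,G^j\rangle+13\tau^2+4\tau\delta^2$.

It remains to average over $j$. We have $\sum_jG_i^j=2a_iI-2M_i$ and $\operatorname{tr}Y_i=0$. Therefore

$$
\sum_j\langle Y,G^j\rangle=-2\langle Y,M(X)\rangle=-2\|Y\|^2=-4\Phi(X),
$$

and (8) follows. ∎

**Proof of Theorem 1.** At a stationary point with $\Phi(X)>0$, Lemma 2 gives a vector $w$ with $\delta(X,w)=0$. Let $X^j(\theta)$ be obtained by replacing column $x_j$ with $x_j\cos\theta+w\sin\theta$. This curve has unit initial velocity $we_j^*$. Apply (8) with $\tau=1-\cos\theta$, subtract $\Phi(X)$, divide by $\theta^2/2$ and let $\theta\to0$. We obtain

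$$
\frac1k\sum_j\frac{d^2}{d\theta^2}\Phi(X^j(\theta))\Big|_{\theta=0}\le-\frac{4\Phi(X)}k .
$$

At a stationary point, each of these second derivatives is the Hessian form evaluated at the initial velocity. This proves the eigenvalue bound. Thus every local minimizer has $\Phi=0$. A minimizer exists because $\mathcal M$ is compact. ∎

### A.2 Convergence of RGDA and Rot-RGDA

**Proof of Lemma 4.** Put $\alpha=\gamma\eta$, $g_t=\operatorname{grad}\Phi(X_t)$ and $d_t=\|Y_t-\widehat Y(X_t)\|$. The gradient in (4) is linear in $Y$, so Lemma 1 gives $\|v_t-g_t\|\le2d_t$. Since $4\sqrt k\,\alpha\le1/4$, inequality (6) yields

$$
\begin{aligned}
\Phi(X_{t+1})-\Phi(X_t)&\le\frac\alpha2\big(\|v_t-g_t\|^2-\|g_t\|^2-\|v_t\|^2\big)+\frac\alpha4\|v_t\|^2\\
&\le2\alpha d_t^2-\frac\alpha4\|v_t\|^2 .
\end{aligned}
$$

The dual update and Lemma 1 give $d_{t+1}\le(1-\eta)d_t+\eta\cdot2\gamma\|v_t\|$. By convexity of the square,

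$$
d_{t+1}^2\le(1-\eta)d_t^2+4\eta\gamma^2\|v_t\|^2 .
$$

Hence $\Omega$ changes by at most $-\alpha d_t^2-\alpha(\frac14-12\gamma^2)\|v_t\|^2$. The claim follows from $12\gamma^2\le1/8$. ∎

**Proof of Theorem 2.** Let $G_\eta$ be the map that performs one iteration. It maps $\mathcal M\times\mathcal B$ into itself, because $\mathcal B$ is convex and contains every $\widehat Y(X)$.

*Step 1: the iterates converge.* Put $z_t=(X_t,Y_t)$ and $r_t^2=\|v_t\|^2+d_t^2$. Lemmas 1 and 4 give constants $c,C>0$ such that

$$
\Omega(z_t)-\Omega(z_{t+1})\ge cr_t^2,\qquad \|z_{t+1}-z_t\|\le Cr_t,\qquad \|\operatorname{grad}\Omega(z_t)\|\le Cr_t .
$$

Since $\Omega\ge0$, we have $r_t\to0$. Let $\bar z$ be an accumulation point. Then $h_t=\Omega(z_t)-\Omega(\bar z)$ decreases to zero. If some $h_t$ vanishes, the sequence is eventually constant. Otherwise, apply Lemma 6 to the polynomial $\Omega$ on $\mathcal M\times\mathcal Y$. Whenever $z_t$ is in a fixed small ball around $\bar z$, concavity gives

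$$
h_t^{1-\beta}-h_{t+1}^{1-\beta}\ge(1-\beta)\frac{h_t-h_{t+1}}{h_t^\beta}\ge c'\|z_{t+1}-z_t\|
$$

with a constant $c'>0$. Start at a time when $z_t$ is close enough to $\bar z$ and $h_t$ is small enough. Summing this inequality shows by induction that the sequence stays in the ball and has finite length. Thus $z_t\to\bar z=(X,Y)$. Since $r_t\to0$, we have $Y=\widehat Y(X)$ and $\operatorname{grad}\Phi(X)=0$.

*Step 2: a limit with $\Phi(X)>0$ is unstable.* Let $H$ be the Riemannian Hessian of $f(\cdot,Y)$ at $X$. Let $J$ be the differential of $\widehat Y$ at $X$, and let $J^\top$ be its real adjoint. From $f(X,Y)=\langle Y,\widehat Y(X)\rangle-\frac12\|Y\|^2$ we obtain $\operatorname{Hess}\Phi(X)=H+J^\top J$ and

$$
dG_\eta(\bar z)(V,W)=\big(V-\gamma\eta(HV+J^\top W),\ W+\eta(JV-W)\big).
$$

Consider the symmetric operators

$$
\mu I+\gamma H+\frac\gamma{1+\mu}J^\top J,\qquad\mu\ge0 .
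$$

At $\mu=0$ there is a negative eigenvalue, by Theorem 1. For large $\mu$ the operator is positive definite. Hence it has a nonzero kernel vector $V$ for some $\mu>0$. Substitution shows that $(V,JV/(1+\mu))$ is an eigenvector of $dG_\eta(\bar z)$ with eigenvalue $1+\eta\mu>1$.

*Step 3: unstable limits are avoided.* The map $G_\eta(z)$ is smooth in $(\eta,z)$, and $G_0$ is the identity. Since $\mathcal M\times\overline{\mathcal B}$ is compact, $dG_\eta$ is invertible everywhere on it for all small $\eta$. By Lemma 7, almost every orbit has a limit with $\Phi(X)=0$. ∎

**Proof of Theorem 3.** Write $\phi_t=\Phi(X_t)$. If $\phi_t=0$, all later values vanish. Suppose $\phi_t>0$. Lemma 1 gives $\tau_t\le1/26$, so the rotations are defined.

If $\delta(X_t,w_t)^2\le\phi_t/(2k)$, then by (8) some rotation decreases $\Phi$ by at least

$$
\frac{2\tau_t\phi_t}k-13\tau_t^2=\frac{\phi_t^2}{13k^2}.
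$$

Otherwise, (7) and the choice of $w_t$ give $\|v_t\|^2\ge4\phi_t^2/k^3$. By (6), the gradient step decreases $\Phi$ by at least

$$
\frac{\|v_t\|^2}{16\sqrt k}\ge\frac{\phi_t^2}{4k^{7/2}}.
$$

Since $k\ge2$, both cases give $\phi_{t+1}\le\phi_t-\phi_t^2/(5k^{7/2})$. As long as the values are positive, this implies $1/\phi_{t+1}\ge1/\phi_t+1/(5k^{7/2})$. Summing over $t$ proves the theorem. ∎

### A.3 Code Dimensions

**Proof of Theorem 4.** Let $k=\lfloor(n+1)/D\rfloor$. If $k=1$, every unit vector is a code. Otherwise Assumption 2 holds. Choose Hermitian generators $A_1,\dots,A_{D-1}$, adding zero matrices if needed, and rescale them to satisfy Assumption 1. Theorem 1 gives a $k$-code.

For the upper bound, let $P_1,\dots,P_D$ be mutually orthogonal projections of rank at most $\lceil n/D\rceil$ with sum $I$. If $X$ is a $k$-code for their span, then $X^*P_cX=\lambda_cI_k$ with $\sum_c\lambda_c=1$. Some $\lambda_c$ is nonzero, and therefore $k\le\operatorname{rank}P_c\le\lceil n/D\rceil$. ∎

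**Proof of Corollary 1.** The space $\operatorname{span}\{K_a^*K_b\}$ is an operator system of dimension at most $r^2$. Theorem 4 and the criterion of [2] give the first claim.

For the second, take the projections above with $D=r^2$. Choose unit vectors $u_1,\dots,u_{r^2}\in\mathbb C^r$ such that the matrices $u_cu_c^*$ form a basis of $M_r$. Put $K_a=\sum_cu_c(a)P_c$. Then

$$
\sum_aK_a^*K_a=I,\qquad K_a^*K_b=\sum_c\overline{u_c(a)}\,u_c(b)P_c .
$$

The $r^2\times r^2$ coefficient matrix is invertible. So the operator system of this channel is $\operatorname{span}\{P_c\}$, and the preceding upper bound applies. ∎

**Proof of Theorem 5.** The statement about diagonal matrices is the example above with $D=n$. The system $\mathbb CI$ has a $2$-code when $n\ge2$. We may therefore assume that $\mathcal S$ is spanned by $I,A_1,\dots,A_m$, with $m\ge1$ and $n\ge m+2$.

The argument combines the Andreotti–Frankel proof of the Lefschetz theorem with a Borsuk–Ulam obstruction. All homology and cohomology has coefficients in $\mathbb F_2$. Define

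$$
F=\{([x],[z])\in\mathbb{CP}^{n-1}\times\mathbb{CP}^{n-1}:z^\top x=0\},
$$
$$
Z=\{([x],[z])\in F:z^\top A_ix=0\text{ for all }i\}.
$$

The variety $F$ is smooth and projective, of complex dimension $\nu=2n-3\ge2m+1$. With $y=\bar z$, it parametrizes ordered pairs of orthogonal lines $[x],[y]$. Exchanging the two lines is a free involution. It preserves $Z$ because each $A_i$ is Hermitian.

Put $U=F\setminus Z$, and denote the quotients by the involution by $\bar F,\bar Z,\bar U$. Let $\omega\in H^1(\bar F)$ be the class of the double cover.

*Step 1: $\omega^m\ne0$ on $\bar F$.* For a unit vector $v\perp e_1$, take $x=e_1+v$ and $y=e_1-v$. This defines a map $S^{2n-3}\to F$ that is equivariant for the antipodal action. It pulls $\omega$ back to the generator of $H^1(\mathbb{RP}^{2n-3})$. Since $m\le2n-3$, we get $\omega^m\ne0$.

*Step 2: $\omega^m\ne0$ on $\bar Z$.* The set $U$ is the union of the $m$ open sets $\{z^\top A_ix\ne0\}$. In the Segre embedding, each is the complement in $F$ of a hyperplane section, or is empty. All their nonempty finite intersections are therefore smooth affine varieties of dimension $\nu$. Lemma 8 and the Mayer–Vietoris sequence give $H^j(U)=0$ for $j\ge\nu+m$.

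The Gysin sequence of the double cover contains the exact segment

$$
H^j(U)\longrightarrow H^j(\bar U)\xrightarrow{\ \cup\,\omega\ }H^{j+1}(\bar U).
$$

So multiplication by $\omega$ is injective in all degrees $j\ge\nu+m$. The cohomology of $\bar U$ vanishes above degree $2\nu$, and hence it vanishes in all those degrees. The same is true of its homology.

The space $\bar F$ is a closed manifold of real dimension $2\nu$. The subset $\bar Z$ is compact and locally contractible, since $Z$ is algebraic. Poincaré–Lefschetz duality gives

$$
H^m(\bar F,\bar Z)\cong H_{2\nu-m}(\bar U)=0,
$$

because $2\nu-m\ge\nu+m$. Thus $H^m(\bar F)\to H^m(\bar Z)$ is injective, which proves the claim.

*Step 3: the diagonal entries can be matched.* Using unit representatives, define

$$
\psi:Z\to\mathbb R^m,\qquad\psi_i=x^*A_ix-y^*A_iy .
$$

The involution changes the sign of $\psi$. If $\psi$ had no zero, then $\psi/|\psi|$ would induce a map $\bar Z\to\mathbb{RP}^{m-1}$ that pulls the double cover class back to $\omega$. This would force $\omega^m=0$ on $\bar Z$. Hence $\psi$ has a zero, and at that point $X=[x\ y]$ is a $2$-code. ∎

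### A.4 Quantum Ramsey Numbers

**Proof of Lemma 5.** We differentiate twice at a point of maximal rank. The first differentiation is the classical argument for spaces of matrices of bounded rank [19].

For $W\in\mathbb C^{p\times n}$ and $X\in\mathbb C^{n\times p}$, define

$$
T_{W,X}:\mathcal S\to M_p,\qquad T_{W,X}(A)=WAX .
$$

*Step 1: none of these maps is onto.* An injective $X$ is an isometry times an invertible matrix. Since there is no $p$-clique, $T_{X^*,X}$ is not onto. So every $p^2\times p^2$ minor of $T_{W,X}$ vanishes when $W=X^*$, first for injective $X$ and then for all $X$ by continuity. A polynomial in the entries of $(W,X)$ that vanishes whenever $W=X^*$ is the zero polynomial. This proves the claim.

Let $\rho\le p^2-1$ be the maximal rank of these maps. Choose $(W,X)$ attaining it with $X$ injective. This is possible because both conditions define nonempty Zariski open sets. The rank is constant near $(W,X)$, so kernels and images vary smoothly there. For $X'$ near $X$, put

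$$
\mathcal N(X')=\ker T_{W,X'},\qquad \mathcal A(X')=\{B\in M_p:\operatorname{tr}(WAX'B)=0\text{ for all }A\in\mathcal S\}.
$$

The first space has codimension $\rho$ in $\mathcal S$. The second has dimension $p^2-\rho\ge1$.

*Step 2: an identity.* We claim that

$$
AX'B=0\qquad\text{for all }A\in\mathcal N(X'),\ B\in\mathcal A(X'). \tag{11}
$$

Given $W_1\in\mathbb C^{p\times n}$, choose a smooth curve $A(s)\in\ker T_{W+sW_1,X'}$ with $A(0)=A$, for small real $s$. Differentiating at zero gives $W_1AX'=-W\dot A(0)X'$. Since $\dot A(0)\in\mathcal S$, it follows that $\operatorname{tr}(W_1AX'B)=0$. As $W_1$ is arbitrary, (11) holds.

*Step 3: the subspace.* Write $\mathcal N=\mathcal N(X)$. Choose $B\in\mathcal A(X)$ and $u\in\mathbb C^p$ with $Bu\ne0$, and put $y=XBu\ne0$. By (11), $\mathcal Ny=0$. Hence $\dim\mathcal Sy\le\rho$. Define

$$
\mathcal H=\{h\in\mathbb C^n:\mathcal Nh\subseteq\mathcal Sy\}.
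$$

This is a complex subspace containing $y$.

Let $v\in\mathbb C^n$, and choose $V\in\mathbb C^{n\times p}$ with $VBu=v$. Fix a smooth curve $B(s)\in\mathcal A(X+sV)$ with $B(0)=B$. For any $A\in\mathcal N$, choose a smooth curve $A(s)\in\mathcal N(X+sV)$ with $A(0)=A$. By (11), $A(s)(X+sV)B(s)u=0$. Differentiating at zero gives

$$
A\big(v+X\dot B(0)u\big)=-\dot A(0)y\in\mathcal Sy .
$$

The vector $v+X\dot B(0)u$ does not depend on $A$, so it lies in $\mathcal H$. We conclude that $\mathcal H+\operatorname{ran}X=\mathbb C^n$. Both summands contain $y$, so $\dim\mathcal H\ge n-p+1$.

The subspace $\mathcal H\cap(\mathcal Sy)^\perp$ has codimension at most $p-1+\rho\le p^2+p-2$. Every $A\in\mathcal N$ maps it into $\mathcal Sy$ and therefore compresses to zero on it. Hence the compression of $\mathcal S$ has dimension at most $\rho\le p^2-1$. ∎

**Proof of Theorem 6.** For the lower bound, let $n\le(p^2-1)(k-1)$. Take the span of at most $p^2-1$ mutually orthogonal projections of rank at most $k-1$ with sum $I$. Its dimension is too small for a $p$-clique, and the proof of Theorem 4 shows that it has no $k$-code.

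For the upper bound, let $n\ge(p^2-1)(k+1)+p-2$, and suppose that $\mathcal S$ has no $p$-clique. Lemma 5 gives a subspace of dimension at least

$$
n-(p^2+p-2)\ge(p^2-1)k-1
$$

on which $\mathcal S$ compresses to an operator system of dimension at most $p^2-1$. By Theorem 4 with $D=p^2-1$, the compression has a $k$-code. Composing it with the inclusion of the subspace gives a $k$-code for $\mathcal S$. ∎
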